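# A Rolle Type Theorem for Smooth Functions That Fails for Tangentially Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a Lipschitz, everywhere differentiable function on $\mathbb R^7$ whose gradient with respect to a group of at most five variables is bounded away from zero, although this partial gradient vanishes somewhere for every $C^1$ function taking the same values on the boundary of a cube. The obstruction comes from an exotic sphere. In the opposite direction, a continuous function that is tangentially convex in the Fréchet sense with respect to one or two of its variables has smooth approximations whose partial gradients converge graphically to the closure of its partial tangential subdifferential. Consequently, mean value theorems for smooth functions with uniformly stable hypotheses extend, in a limiting form, to locally Lipschitz tangentially convex functions when they involve at most two partial derivatives. In dimension at least seven, they need not extend when they involve five or more.

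**Keywords** Mean value theorem · Tangential convexity · Tangential subdifferential · Smooth approximation · Obstacle problem · Exotic sphere

**Mathematics Subject Classification (2010)** 26B05 · 26B25 · 49J52 · 57R50

## 1 Introduction

Tangentially convex functions, which go back to Pshenichnyi [18] and Lemaréchal [13], provide a common setting for differentiable functions and Clarke regular functions. Martínez-Legaz [15] showed that they obey the mean value theorem in equality form, with the tangential subdifferential in place of the gradient. He deduced that Lipschitz continuity, monotonicity and convexity can be read from this subdifferential just as they are read from the gradient of a smooth function.

This paper asks whether these results are instances of a general principle. Many theorems, among them the inequality of Clarke and Ledyaev [4], assert that some information on the values of a smooth function forces the graph of its gradient to meet a given set. Does every such theorem hold for tangentially convex functions, at least when the graph of the tangential subdifferential is replaced with its closure?

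For the Clarke generalized gradient, the corresponding principle follows by smoothing. This idea underlies Warga's derivate containers [22], and Czarnecki and Rifford [6] proved that every locally Lipschitz function has smooth approximations whose gradients converge graphically to its generalized gradient. However, the generalized gradient can be very large even for differentiable functions [7]. Some topological properties of continuous gradients survive without convexification: Malý [14] proved a Darboux property for gradients of differentiable functions, and Vichery [21] introduced a nonconvex subdifferential, defined homologically, which is contained in the upper limit of the gradients of any smooth approximations. These results do not answer the question, even for differentiable functions.

The main result, Theorem 6, gives a negative answer. It exhibits smooth boundary values on the cube $[-1,1]^7$ which force a certain partial gradient of every $C^1$ extension to vanish somewhere. A version of this Rolle type theorem holds for Clarke regular functions too. Yet there is a Lipschitz differentiable extension, smooth except at one point, whose partial gradient is bounded away from zero. Thus the two classes that tangential convexity brings together do not obey the same mean value theorems, even approximately. To our knowledge, no such example was known.

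The example involves at most five partial derivatives. Theorem 11 shows that the principle is true, for locally Lipschitz functions of any number of variables, when at most two are involved. A preprint of Watanabe [23] allows one to replace five with four. The case of three partial derivatives remains open; a positive answer would contain Hatcher's theorem on the Smale conjecture [11].

The example combines theorems of Milnor [16] and Cerf [2] with Gromoll's filtration [10], Moser's method [17] and a variant of Alexander's trick [1]. The positive result uses a double obstacle problem. Critical points of solutions of planar obstacle problems were studied by Sakaguchi [19], and regularized obstacles were recently used by Zhong [24] to approximate monotone Sobolev functions. We also use sliding paraboloids, as in [20].

Section 2 fixes the terminology and states the topological facts that are needed. Section 3 is devoted to the Rolle type theorem, and Section 4 to smooth approximation. Section 5 applies both to the general principle and to first order differential inequalities.

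## 2 Preliminaries

We begin with the notions from nonsmooth analysis. The closed Euclidean ball with center $x$ and radius $r$ is denoted by $B(x;r)$, the graph of a mapping by $\operatorname{gph}$, and the Clarke generalized gradient [3] by $\partial_C$. Smooth means $C^\infty$.

**Definition 1** A real function $v$, defined near $x\in\mathbb R^m$, is tangentially convex at $x$ if the directional derivative
$$v'(x,d):=\lim_{t\to0^+}\frac{v(x+td)-v(x)}{t}$$
exists and is finite for all $d$, and $v'(x,\cdot)$ is convex. Its tangential subdifferential is
$$\partial_Tv(x):=\{x^*\in\mathbb R^m:\langle x^*,\cdot\rangle\le v'(x,\cdot)\}.$$
If, in addition, $v(x+h)=v(x)+v'(x,h)+o(\|h\|)$, we say that $v$ is tangentially convex in the Fréchet sense at $x$.

The set $\partial_Tv(x)$ is nonempty, compact and convex, with support function $v'(x,\cdot)$. The additional condition holds for Fréchet differentiable functions and for locally Lipschitz tangentially convex functions. For a locally Lipschitz Clarke regular function, $\partial_Tv=\partial_Cv$.

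Points of $\mathbb R^p\times\mathbb R^m$ are written $w=(a,x)$, and $\nabla_x$ is the gradient with respect to $x$. The case $p=0$ is allowed.

**Definition 2** Let $U\subseteq\mathbb R^p\times\mathbb R^m$ be open, and let $f:U\to\mathbb R$ be such that all the functions $f(a,\cdot)$ are tangentially convex. We write $\partial_T^xf(a,x)$ for the tangential subdifferential of $f(a,\cdot)$ at $x$, and $\Gamma(f)$ for the closure of $\operatorname{gph}\partial_T^xf$ in $U\times\mathbb R^m$.

We now turn to diffeomorphisms.

**Definition 3** For $0\le j\le q$, let $\mathcal D^q_j$ be the group of smooth diffeomorphisms of $\mathbb R^q$ that preserve each of the first $j$ coordinates and equal the identity outside a compact set. An element is trivial in $\mathcal D^q_j$ if it is joined to the identity by a smooth isotopy in $\mathcal D^q_j$ supported in a fixed compact set.

**Theorem 4** [2, 16] *The group $\mathcal D^6_1$ has a nontrivial element.*

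Indeed, Milnor [16] proved that some orientation preserving diffeomorphism of $S^6$ is not smoothly isotopic to the identity. After an isotopy it is the identity near a point, so it gives a nontrivial element of $\mathcal D^6_0$. By Cerf's theorem [2], the space of pseudoisotopies of the $5$-disc is connected, and hence every element of $\mathcal D^6_0$ is isotopic to an element of $\mathcal D^6_1$; see also [5].

## 3 A Rolle Type Theorem

This section proves the main result. The first step converts a diffeomorphism into a real function. Call a smooth function $u$ of $(b,x)\in\mathbb R^j\times\mathbb R^m$ *nonsingular* if $\nabla_xu$ never vanishes and $u=x_1$ outside a compact set.

**Lemma 5** *There exist $j$ and $m$, with $j+m=6$ and $1\le m\le5$, and a nonsingular function $u$ on $\mathbb R^j\times\mathbb R^m$ that cannot be joined to $x_1$ by a smooth family of nonsingular functions all equal to $x_1$ outside a fixed compact set.*

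*Proof* Let $j$ be the largest index such that $\mathcal D^6_j$ has a nontrivial element $\Phi$. By Theorem 4, $j\ge1$. Since $\mathcal D^6_6$ consists of the identity, $j\le5$. Set $m:=6-j$, and let $u$ be the $(j+1)$-th component of $\Phi$. As $\Phi$ restricts to a diffeomorphism of each $\{b\}\times\mathbb R^m$, the function $u$ is nonsingular.

Suppose that $(u_t)_{t\in[0,1]}$ is a family as in the statement, with $u_0=x_1$ and $u_1=u$. The vector field
$$X_t:=-\frac{\partial_tu_t}{\|\nabla_xu_t\|^2}\,(0,\nabla_xu_t)$$
is smooth and supported in a fixed compact set. Its flow $\Psi_t$ lies in $\mathcal D^6_j$ and satisfies $\frac{d}{dt}(u_t\circ\Psi_t)=0$. Hence $u\circ\Psi_1=x_1$, that is, $\Phi\circ\Psi_1\in\mathcal D^6_{j+1}$. By the maximality of $j$, this element is trivial in $\mathcal D^6_{j+1}$. The isotopy $\Phi\circ\Psi_t$ then shows that $\Phi$ is trivial in $\mathcal D^6_j$, a contradiction. □

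The idea is now to shrink $u-x_1$ to a point. Rescaling does not change the range of the gradient, and shrinking at quadratic speed makes the resulting function differentiable.

**Theorem 6** *There exist positive integers $p$ and $m$, with $p+m=7$ and $m\le5$, and a Lipschitz function $f:\mathbb R^p\times\mathbb R^m\to\mathbb R$, Fréchet differentiable everywhere and smooth outside the origin, with the following properties.*

(i) *One has $c:=\inf\|\nabla_xf\|>0$. In particular, $\Gamma(f)$ contains no point of the form $(w,0)$.*

(ii) *If $g:\mathbb R^7\to\mathbb R$ is locally Lipschitz and equals $f$ outside a compact set, then $(a^*,0)\in\partial_Cg(w)$ for some $w\in\mathbb R^7$ and $a^*\in\mathbb R^p$. If $g$ is also Clarke regular, then $0\in\partial_T^xg(w)$.*

(iii) *If $g$ is $C^1$ on a neighborhood of $Q:=[-1,1]^7$ and equals $f$ on the boundary of $Q$, then $\nabla_xg(w)=0$ for some $w\in Q$.*

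*Proof* Take $j$, $m$ and $u$ from Lemma 5, and set $h:=u-x_1$. Replacing $u$ with $\epsilon u(\cdot/\epsilon)$, which is joined to $u$ by a family of the kind considered there, we may assume that $h$ is supported in $[-\frac12,\frac12]^6$. Choose a smooth function $\rho:]0,+\infty[\,\to\,]0,1]$ with $\rho(z)=z^2$ near $0$ and $\rho(z)=1$ for $z\ge\frac12$. Set $p:=j+1$, write $a=(z,b)$ and $y=(b,x)$, and define
$$f(z,y):=\begin{cases}x_1+\rho(z)\,h\big(y/\rho(z)\big)&\text{if }z>0,\\ x_1&\text{if }z\le0.\end{cases}$$

Near a point $(0,y)$ with $y\ne0$ we have $f=x_1$, so $f$ is smooth outside the origin. Since $f-x_1=O(z^2)$, it is Fréchet differentiable at the origin, with the same gradient as $x_1$. For $z>0$ and $\eta:=y/\rho(z)$,
$$\nabla_yf(z,y)=\nabla u(\eta),\qquad \partial_zf(z,y)=\rho'(z)\big(h(\eta)-\langle\nabla h(\eta),\eta\rangle\big).$$
Both expressions are bounded, so $f$ is Lipschitz. Moreover, $\|\nabla_xf\|\ge\min\|\nabla_xu\|>0$ everywhere. This proves (i).

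We first prove (ii) for a smooth function $g$. If $\nabla_xg$ never vanished, then, for large $N$, the functions $g(z,\cdot)$, $-N\le z\le N$, would form a smooth family of nonsingular functions joining $x_1$ to $u$, all equal to $x_1$ outside a fixed compact set. This contradicts Lemma 5.

Now let $g$ be locally Lipschitz, and suppose that the conclusion of (ii) fails. For each $w$, the projection of $\partial_Cg(w)$ onto $\mathbb R^m$ is a compact convex set not containing $0$. By separation and the upper semicontinuity of $\partial_Cg$, there is $d\in\mathbb R^m$ such that $\langle\nabla_xg,d\rangle\ge1$ almost everywhere near $w$. Hence, on any given compact set, the mollifications $g_\epsilon$ of $g$ satisfy $\nabla_xg_\epsilon\ne0$ for small $\epsilon$.

Choose $R>0$ such that $g=f$ outside $B(0;R)$, and a smooth compactly supported function $\chi$ equal to $1$ on $B(0;R+1)$. Outside $B(0;R+1)$, the smooth functions $f+\chi(g_\epsilon-f)$ converge to $f$ uniformly together with their gradients. On that ball they equal $g_\epsilon$. So, for small $\epsilon$, their partial gradients never vanish, which contradicts the smooth case. The last assertion of (ii) follows from the equality $\partial_Cg=\partial_Tg$.

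To prove (iii), suppose that $\nabla_xg\neq0$ on $Q$. We claim that
$$\langle\nabla_xg,\nabla_xf\rangle>0\quad\text{on the boundary of }Q.\tag{1}$$
On a face where a coordinate of $a$ equals $\pm1$, we have $\nabla_xg=\nabla_xf$. Near the other faces $f=x_1$, so we must show that $\partial g/\partial x_1>0$ on them. On a face $x_i=\pm1$ with $i\ge2$, this derivative equals $1$. On a face $x_1=\pm1$, the remaining components of $\nabla_xg$ vanish, so $\partial g/\partial x_1$ has no zero there. It equals $1$ where this face meets the face $z=1$, and hence it is positive throughout. This proves (1).

Let $\tilde g$ equal $g$ on $Q$ and $f$ elsewhere. This function is Lipschitz. At a boundary point $w$ of $Q$, the set $\partial_C\tilde g(w)$ is contained in the segment $[\nabla g(w),\nabla f(w)]$. By (1), no element of this segment has the form $(a^*,0)$. At all other points $\tilde g$ is $C^1$, with $\nabla_x\tilde g\ne0$. This contradicts (ii). □

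**Remark 7** Watanabe's preprint [23, Theorem 1.1 and Remark 1.2] shows that the group of diffeomorphisms of the $4$-disc fixing a neighborhood of its boundary is not simply connected. This means that $\mathcal D^5_1$ has a nontrivial element. With this in place of Theorem 4, the same proofs give Theorem 6 with $p+m=6$ and $m\le4$.

## 4 An Approximation Theorem

This section shows that the obstruction disappears when $m\le2$. The first lemma concerns sublevel sets. Its part (a) is a standard construction of descent curves; see [8].

**Lemma 8** *Let $v$ be tangentially convex in the Fréchet sense on a neighborhood of $B(0;2)\subseteq\mathbb R^m$, and assume that $\|x^*\|>2$ for all $x\in B(0;2)$ and $x^*\in\partial_Tv(x)$.*

(a) *If $T>0$ and $\|y\|+T\le2$, there is a $1$-Lipschitz curve $\gamma$ on $[0,T]$ such that $\gamma(0)=y$ and $v(\gamma(t))\le v(y)-2t$ for all $t$.*

(b) *Let $0<T\le1$ and $\ell\in\mathbb R$. If $b_1$ and $b_2$ lie in a connected subset of $\{x\in B(0;1):v(x)\le\ell\}$ and $v(b_i)\le\ell-T$ for $i=1,2$, then they lie in a connected subset of $\{x\in B(0;1+T):v(x)\le\ell-T\}$.*

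*Proof* (a) By separation, at every $x\in B(0;2)$ there is a unit vector $d$ with $v'(x,d)<-2$. Hence, for $0<s\le T$, the minimum of $v+2\|\cdot-y\|$ over $B(y;s)$ is attained on the boundary. This gives $y'$ with $\|y'-y\|=s$ and $v(y')\le v(y)-2s$. Iterate this step with $s=T/k$, join the points by segments, and apply the Arzelà–Ascoli theorem as $k\to\infty$.

(b) For $t\in[0,T]$, consider the compact set
$$S_t:=\{x\in B(0;1+t):v(x)\le\ell-t\}.$$
If the conclusion fails, then $S_T$ is the union of two disjoint closed sets $A^1_T\ni b_1$ and $A^2_T\ni b_2$. Call a $1$-Lipschitz curve $\gamma$ admissible if $\gamma(t)\in S_t$ throughout its interval of definition. Let $A^i_t$ be the set of initial points of admissible curves on $[t,T]$ that end in $A^i_T$.

By (a), $S_t=A^1_t\cup A^2_t$. By the Arzelà–Ascoli theorem, the sets $\{(t,x):x\in A^i_t\}$ are closed. Constant curves show that $b_i\in A^i_0$, so the connectedness assumption yields $A^1_0\cap A^2_0\ne\emptyset$. Let $t$ be the largest number for which there exists $y\in A^1_t\cap A^2_t$. Then $t<T$.

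For small $s>0$, there are points $y_i\in A^i_{t+s}\cap B(y;s)$. Follow a curve given by (a) from $y_i$ during the time interval $[t+s,t+2s]$. It is admissible, and it ends at a point $z_i\in B(y;2s)$ with
$$v(z_i)\le\ell-t-3s.$$
Moreover, $z_i\in A^i_{t+2s}$, since otherwise $y_i$ would belong to both $A^1_{t+s}$ and $A^2_{t+s}$.

On $B(y;2s)$, the function $v$ differs by $o(s)$ from the convex function $v(y)+v'(y,\cdot-y)$. Hence, for small $s$, the segment $[z_1,z_2]$ lies in $S_{t+2s}$. Being connected, it meets $A^1_{t+2s}\cap A^2_{t+2s}$, which contradicts the choice of $t$. □

The restriction on $m$ enters only through the next lemma.

**Lemma 9** *There exists $\delta_0>0$ with the following property. Let $m\le2$, let $v$ be tangentially convex in the Fréchet sense near $D:=B(0;3)\subseteq\mathbb R^m$, and let $u$ be $C^1$ near $D$. Assume that, for every $x\in D$,*

- *$\|x^*\|>4$ for all $x^*\in\partial_Tv(x)$;*
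- *$|u(x)-v(x)|\le\delta_0$;*
- *$u$ is harmonic near $x$ if $\|\nabla u(x)\|<4$.*

*Then $\|\nabla u\|\ge1$ on $B(0;1)$.*

*Proof* Set $\theta:=10^{-6}$, $\kappa:=\theta/64$ and $\delta_0:=\kappa/4$, and suppose that the conclusion fails.

*Step 1: choice of a saddle point.* Lemma 8(a), applied to $v/2$, gives $y\in B(0;1)$ with $v(y)\le v(0)-4$. Then $u(y)<u(0)-2$, so $\|\nabla u\|>2$ somewhere in $B(0;1)$. Thus $\|\nabla u\|$ takes every value of $[1,2]$ on $B(0;1)$.

Let $\nu$ be the image of Lebesgue measure on $D$ under $\|\nabla u\|$. Its total mass is at most $9\pi$. By the Vitali covering lemma, the set of those $s$ for which $\nu(]s-t,s+t[)>200t$ for some $t>0$ has measure at most $6\cdot9\pi/200<1$.

On the open set where $u$ is harmonic, $\nabla u$ takes only countably many values at points where the Hessian $\nabla^2u$ vanishes. Indeed, $\nabla u$ is antiholomorphic there if $m=2$, and locally constant if $m=1$.

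We can therefore choose $s\in\,]1,2[$ and $\bar x\in B(0;1)$ such that
$$\|\nabla u(\bar x)\|=s,\qquad\nabla^2u(\bar x)\neq0,\qquad\nu(]s-t,s+t[)\le200t\quad\forall t>0.$$
For $m=1$ this is already a contradiction, so let $m=2$.

Subtract from both $u$ and $v$ the affine function tangent to $u$ at $\bar x$, and move $\bar x$ to the origin, keeping the same notation. On $B(0;2)$, the function $v$ now satisfies the assumptions of Lemma 8, we still have $|u-v|\le\delta_0$, and $u$ is harmonic near every point where $\|\nabla u\|\le2$. Furthermore, with $|\cdot|$ denoting area,
$$\big|\{x\in B(0;2):\|\nabla u(x)\|<t\}\big|\le200t\qquad\forall t>0.\tag{2}$$
Finally, $u(0)=0$, $\nabla u(0)=0$, and $\nabla^2u(0)$ has unit eigenvectors $e$ and $e'$ with negative and positive eigenvalue, respectively.

*Step 2: both valleys are deep.* Let $A_\pm$ be the component of $\{x:\|x\|<1,\ u(x)<0\}$ containing $\pm te$ for all small $t>0$. We claim that each $A_\pm$ contains a point $b_\pm$ with $u(b_\pm)<-\kappa$.

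Fix a sign, and let $\zeta$ equal $-u$ on $A_\pm$ and $0$ elsewhere. This function is continuous on the open unit disc. Set $M(r):=\max_{B(0;r)}\zeta$. Since $M(r)$ is bounded below by a positive multiple of $r^2$ for small $r$, we have $M(r)>\theta r^3$ for small $r$. It is enough to prove that
$$M(r)>\theta r^3\ \Longrightarrow\ M(4r)>\theta(4r)^3\qquad(0<r\le\tfrac1{16}),\tag{3}$$
because iteration then gives $M(\frac14)>\kappa$.

Suppose that (3) fails for some $r$. Take $y_0\in B(0;r)$ with $\zeta(y_0)>\theta r^3$, and set $N:=64\theta r$. For $y\in B(y_0;r/8)$, consider $\zeta-N\|\cdot-y\|^2$ on $B(y;r)\subseteq B(0;4r)$. This function is positive at $y_0$ and nonpositive on the boundary. So it has an interior maximum at some $x\in A_\pm$, where
$$y=x+\frac{\nabla u(x)}{2N},\qquad\|\nabla u(x)\|<2Nr=128\theta r^2.$$
In particular, $u$ is harmonic near $x$. The second order condition gives $\nabla^2u(x)\ge-2NI$, so the eigenvalues of $\nabla^2u(x)$ are $\pm\alpha$ with $0\le\alpha\le2N$.

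Let $E$ be the Borel set of those points of $A_\pm$ where $\|\nabla u\|<128\theta r^2$ and the eigenvalues of $\nabla^2u$ lie in $[-2N,2N]$. The mapping $x\mapsto x+\nabla u(x)/(2N)$ is smooth near $E$. Its Jacobian on $E$ is $1-\alpha^2/(2N)^2\in[0,1]$, and the image of $E$ contains $B(y_0;r/8)$. The area formula and (2) yield
$$\frac{\pi r^2}{64}\le|E|\le25600\,\theta r^2,$$
which is false. This proves (3) and the claim.

*Step 3: the valleys enclose a maximum.* The points $b_-$ and $b_+$ are joined, through the origin, by a path in $B(0;1)$ on which $u\le0$, and hence $v\le\delta_0$. Also, $v(b_\pm)\le\delta_0-\kappa$. By Lemma 8(b), they lie in a connected subset of $B(0;1+\kappa)$ on which $v\le\delta_0-\kappa$, and hence $u\le2\delta_0-\kappa<0$.

Consequently, for small $t>0$, the points $te$ and $-te$ are joined by a path in the open set $\{x:\|x\|<2,\ u(x)<0\}$. Together with the segment $[-te,te]$, this path forms a loop on which $u\le0$. Near the origin, the loop consists of that segment, traversed once.

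For small $\tau>0$, we have $u(\pm\tau e')>0$, and the winding numbers of the loop around $\tau e'$ and $-\tau e'$ differ by one. So one of these points lies in a bounded component $W$ of the complement of the loop, and $W\subseteq B(0;2)$. The maximum of $u$ over the closure of $W$ is positive, and the set where it is attained is a nonempty compact subset of $W$. At each point of this set $\nabla u=0$, so $u$ is harmonic nearby. By the strong maximum principle, the set is also open, which is impossible. □

Functions to which Lemma 9 applies are supplied by the following form of a classical result on obstacle problems; compare [12, Chapter IV].

**Lemma 10** *Let $B\subseteq\mathbb R^m$ be a closed ball and $\lambda>0$. Let $\varphi<\psi$ be continuous functions on $B$ such that $\varphi+\|\cdot\|^2/(2\lambda)$ is convex, $\psi-\|\cdot\|^2/(2\lambda)$ is concave, and $\varphi<0<\psi$ on the boundary. There is a unique $u\in C^1(B)$ that vanishes on the boundary, satisfies $\varphi\le u\le\psi$, and is subharmonic on $\{u>\varphi\}$ and superharmonic on $\{u<\psi\}$ in the interior of $B$. For fixed $B$ and $\lambda$, the solution depends continuously in $C^1(B)$ on the pair $(\varphi,\psi)$, taken with the uniform norm.*

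*Proof* For $\mu>0$, set $\beta(t):=\frac m\lambda\min\{1,\max\{0,t/\mu\}\}$. Minimizing the associated convex energy in $H^1_0$, we obtain a solution $u_\mu$ of
$$\Delta u_\mu=\beta(u_\mu-\psi)-\beta(\varphi-u_\mu).$$
Since $|\Delta u_\mu|\le m/\lambda$, the functions $u_\mu$ are bounded in $C^{1,1/2}(B)$ by a constant depending only on $B$ and $\lambda$ [9, Chapter 9].

On $\{u_\mu>\psi+\mu\}$ we have $\Delta u_\mu=m/\lambda\ge\Delta\psi$ in the sense of distributions. By the maximum principle, this set is empty. Similarly, $u_\mu\ge\varphi-\mu$. Any $C^1$ limit point of $u_\mu$ as $\mu\to0^+$ has the required properties.

If $u_1$ and $u_2$ are two solutions, then $u_1-u_2$ is subharmonic on $\{u_1>u_2\}$, so this set is empty. This proves uniqueness. The defining properties pass to limits when the obstacles converge uniformly and the solutions converge in $C^1$. Continuous dependence therefore follows from uniqueness and the $C^{1,1/2}$ bound. □

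**Theorem 11** *Let $m\le2$, let $U\subseteq\mathbb R^p\times\mathbb R^m$ be open, and let $f:U\to\mathbb R$ be continuous. Assume that every function $f(a,\cdot)$ is tangentially convex in the Fréchet sense on its domain. Then there are smooth functions $g_k$, converging to $f$ locally uniformly on $U$, such that:*

(a) *every compact subset of $U\times\mathbb R^m$ disjoint from $\Gamma(f)$ is disjoint from $\operatorname{gph}\nabla_xg_k$ for all large $k$;*

(b) *the distance from any point of $\Gamma(f)$ to $\operatorname{gph}\nabla_xg_k$ tends to $0$.*

*Proof* Property (b) holds for any smooth functions converging locally uniformly to $f$. Indeed, let $x^*\in\partial_T^xf(a,x)$ and $\eta>0$. The function
$$h\mapsto f(a,x+h)-\langle x^*,h\rangle+\eta\|h\|$$
has a strict local minimum at $0$. For large $k$, the same expression with $g_k$ in place of $f$ has a local minimum at some $h$ with $\|h\|\le\eta$. There, $\|\nabla_xg_k(a,x+h)-x^*\|\le\eta$. This proves (b) on $\operatorname{gph}\partial^x_Tf$, and hence on its closure.

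By exhaustion, it remains to prove the following. Given compact sets $C\subseteq U$ and $Z\subseteq(C\times\mathbb R^m)\setminus\Gamma(f)$, there are smooth functions $g$, arbitrarily close to $f$ on $C$, such that $\operatorname{gph}\nabla_xg$ misses $Z$.

Multiplying by a cutoff function, we may assume that $f$ is continuous and compactly supported on $\mathbb R^p\times\mathbb R^m$, and is unchanged on an open neighborhood $U'$ of $C$. Take a closed ball $B\subseteq\mathbb R^m$ such that the interior of $\mathbb R^p\times B$ contains $U'$ and the support of $f$. For $\delta>0$, define
$$\varphi(a,x):=\max_y\Big\{f(a,y)-\frac{\|x-y\|^2}{2\lambda}\Big\}-\frac\delta2,\qquad
\psi(a,x):=\min_y\Big\{f(a,y)+\frac{\|x-y\|^2}{2\lambda}\Big\}+\frac\delta2 .$$
By uniform continuity, we can take $\lambda>0$ so small that all the extremizers $y$ lie in $B(x;\delta)$ and
$$f-\tfrac\delta2\le\varphi\le f-\tfrac\delta4,\qquad f+\tfrac\delta4\le\psi\le f+\tfrac\delta2.$$
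Let $G(a,\cdot)$ be the solution given by Lemma 10 for the obstacles $\varphi(a,\cdot)$ and $\psi(a,\cdot)$. Then $G$ and $\nabla_xG$ are jointly continuous, $|G-f|\le\delta$, and $G(a,\cdot)$ is harmonic where it touches neither obstacle.

We next locate the gradient at contact points. Assume that $\{a\}\times B(x;\delta)\subseteq U'$.

If $G(a,x)=\psi(a,x)$ and $y$ is a minimizer, then $G(a,\cdot)-\|\cdot-y\|^2/(2\lambda)$ has a maximum at $x$. Hence $\nabla_xG(a,x)=(x-y)/\lambda$. The minimality of $y$ shows that this vector belongs to $\partial_T^xf(a,y)$.

If $G(a,x)=\varphi(a,x)$ and $y$ is a maximizer, then in the same way $\nabla_xG(a,x)=(y-x)/\lambda$. Now the directional derivative of $f(a,\cdot)$ at $y$ is bounded above by $\langle(y-x)/\lambda,\cdot\rangle$. As in [15, Lemma 4], sublinearity forces equality.

In both cases,
$$\nabla_xG(a,x)\in\partial_T^xf(a,y)\quad\text{for some }y\in B(x;\delta).\tag{4}$$

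Let $(a_0,x_0,x_0^*)\in Z$. There are $R,\sigma>0$ and a neighborhood $P$ of $a_0$ such that $P\times B(x_0;4R)\subseteq U'$ and, on this set, the distance from $x_0^*$ to $\partial_T^xf$ exceeds $4\sigma$. Let $\delta\le\min\{R,\delta_0\sigma R\}$ and $a\in P$. By (4), $G(a,\cdot)$ is harmonic near every $x\in B(x_0;3R)$ at which $\|\nabla_xG(a,x)-x_0^*\|<4\sigma$. So Lemma 9 applies to
$$u(x):=\frac{G(a,x_0+Rx)-R\langle x_0^*,x\rangle}{\sigma R},\qquad v(x):=\frac{f(a,x_0+Rx)-R\langle x_0^*,x\rangle}{\sigma R}.$$
It gives $\|\nabla_xG-x_0^*\|\ge\sigma$ on $P\times B(x_0;R)$.

Thus each point of $Z$ has a neighborhood that misses $\operatorname{gph}\nabla_xG$ for all small $\delta$. By compactness, $Z$ misses this graph for all small $\delta$. Since $G$ and $\nabla_xG$ are continuous, a sufficiently fine mollification of $G$ is the required function $g$. □

**Remark 12** If $f$ is locally Lipschitz, then (a) and (b) imply, for any $m$, that the gradients $\nabla_xg_k$ are locally uniformly bounded. Indeed, let $L$ be a Lipschitz constant of $f$ near a closed ball $W\subseteq U$. For large $k$, the function $\|\nabla_xg_k\|$ omits the value $L+1$ on $W$ by (a), and takes a smaller value there by (b). Since $W$ is connected, it is less than $L+1$ on $W$. Hence (a) extends to all closed subsets of $C\times\mathbb R^m$ disjoint from $\Gamma(f)$, for any compact $C\subseteq U$.

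**Remark 13** In Theorem 11, the words "in the Fréchet sense" cannot be deleted. Let $\omega:\mathbb R\to\mathbb R$ be smooth and equal to $1$ outside $]1,3[$, with $\omega(2)=-1$ and no common zero of $\omega$ and $\omega'$. Set $f(s,t):=t\,\omega(s/t^2)$ for $t>0$, and $f(s,t):=t$ for $t\le0$.

This function is continuous and Gâteaux differentiable on $\mathbb R^2$. For $t>0$ and $\eta:=s/t^2$, we have $\nabla f=(\omega'(\eta)/t,\ \omega(\eta)-2\eta\omega'(\eta))$, so $\|\nabla f\|$ is bounded away from zero near the origin. For small $r>0$, the points $(0,-r)$ and $(2r^2,r)$ lie at level $-r$ and are joined through the origin in $\{f\le0\}$. If approximations with property (a) existed, Lemma 8(b), applied to them after rescaling, would connect these points in $\{f<0\}$. This is impossible, since $f$ vanishes on the line $t=0$.

## 5 Some Applications

We now return to the question raised in the introduction. It requires a precise meaning for the phrase "mean value theorem."

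**Definition 14** Let $U\subseteq\mathbb R^p\times\mathbb R^m$ be open. Let $\mathcal F$ be a set of continuous functions on $U$, open for locally uniform convergence, and let $Z$ be a closed subset of $C\times\mathbb R^m$, for some compact $C\subseteq U$. The pair $(\mathcal F,Z)$ is a *mean value theorem* if $\operatorname{gph}\nabla_xg$ meets $Z$ for every smooth $g\in\mathcal F$. It *extends to tangentially convex functions* if $\Gamma(f)$ meets $Z$ for every locally Lipschitz tangentially convex $f\in\mathcal F$.

For example, with $p=0$, the Clarke–Ledyaev inequality [4] for nonempty compact convex sets $X$ and $Y$ corresponds to
$$\mathcal F=\{g:\min\nolimits_Yg-\max\nolimits_Xg>r\},\qquad Z=\operatorname{conv}(X\cup Y)\times\{x^*:\langle x^*,d\rangle\ge r\ \ \forall d\in Y-X\}.$$

**Corollary 15** *If $m\le2$, then, for every $p$, every mean value theorem extends to tangentially convex functions. If $m\ge5$ and $p+m\ge7$, then some mean value theorem on $\mathbb R^p\times\mathbb R^m$ fails to extend, even to Lipschitz differentiable functions. For these $p$ and $m$, the conclusion of Theorem 11 is false.*

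*Proof* Let $f\in\mathcal F$ be locally Lipschitz and tangentially convex, and suppose that it has approximations $g_k$ as in Theorem 11. For large $k$ we have $g_k\in\mathcal F$, so $\operatorname{gph}\nabla_xg_k$ meets $Z$. By Remark 12, $\Gamma(f)$ meets $Z$. This proves the first assertion and shows that the third follows from the second.

For the second assertion, first take $p$, $m$, $f$ and $c$ from Theorem 6. Set $A:=\{w:1\le\|w\|\le2\}$, and choose a smooth function $\chi:\mathbb R^7\to[0,1]$ equal to $1$ near $B(0;1)$ and to $0$ outside $B(0;2)$. Take $\epsilon>0$ with $\epsilon\max\|\nabla\chi\|<c/2$, and define
$$\mathcal F:=\{g:|g-f|<\epsilon\text{ on }B(0;2)\},$$
$$Z:=\big(B(0;2)\times\{0\}\big)\cup\big\{(w,x^*):w\in A,\ \|x^*-\nabla_xf(w)\|\ge c/2\big\}.$$
Then $f\in\mathcal F$, and $\Gamma(f)$ misses $Z$.

Suppose that $\operatorname{gph}\nabla_xg$ misses $Z$ for some smooth $g\in\mathcal F$. The smooth function $G:=f+\chi(g-f)$ equals $g$ on $B(0;1)$ and $f$ outside $B(0;2)$, and it satisfies $\|\nabla_xG-\nabla_xf\|<c$ on $A$. So $\nabla_xG$ never vanishes, contrary to Theorem 6(ii). Hence $(\mathcal F,Z)$ is a mean value theorem that does not extend.

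For the other values of $p$ and $m$, add variables on which $f$ does not depend, and group all the variables so that the last $m$ include the original variables $x$. Impose the conditions defining $\mathcal F$ and $Z$ only on the subspace where the added variables vanish, and only on the original partial derivatives. □

The next application concerns first order differential inequalities. When $H(w,\cdot)$ is convex, part (a) below holds in every dimension by mollification. Here no convexity is assumed.

**Corollary 16**

(a) *Let $n\le2$, let $U\subseteq\mathbb R^n$ be open, and let $H:U\times\mathbb R^n\to\mathbb R$ be continuous. If $f:U\to\mathbb R$ is locally Lipschitz and tangentially convex and $H\le0$ on $\operatorname{gph}\partial_Tf$, then, for every compact $C\subseteq U$ and $\epsilon>0$, there is a smooth $g$ with $|g-f|<\epsilon$ and $H(w,\nabla g(w))<\epsilon$ on $C$.*

(b) *For $n\ge7$, there exist a Lipschitz function $H:\mathbb R^n\times\mathbb R^n\to[0,+\infty[$ and $\epsilon>0$ such that the equation $H(w,\nabla f(w))=0$ has a Lipschitz solution on $\mathbb R^n$ that is differentiable and satisfies it at every point, whereas no $C^1$ function $g$ satisfies $H(w,\nabla g(w))<\epsilon$ on $B(0;2)$.*

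*Proof* For (a), apply Theorem 11 and Remark 12, with $p=0$, to the closed set $\{(w,w^*)\in C\times\mathbb R^n:H(w,w^*)\ge\epsilon\}$.

For (b), it suffices to treat $n=7$, since further variables can be ignored. Take $f$ from Theorem 6, let $H$ be the distance to $\operatorname{gph}\nabla f$, and let $A$ and $\chi$ be as in the preceding proof. Suppose that $g$ is $C^1$ and $H(w,\nabla g(w))<\epsilon$ on $B(0;2)$. Then $\|\nabla_xg\|>c-\epsilon$ on that ball.

Since $f$ is smooth near $A$, we have $\nabla g-\nabla f=O(\epsilon)$ on $A$, with a constant independent of $g$. Any two points of $A$ are joined in $A$ by a path of bounded length. So, after adding a constant to $g$, we also have $g-f=O(\epsilon)$ on $A$. For small $\epsilon$, the partial gradient of the $C^1$ function $f+\chi(g-f)$ therefore never vanishes, contrary to Theorem 6(ii). □

In Warga's terminology [22], the proof of (b) shows that the closure of the gradient of a Lipschitz differentiable function on $\mathbb R^7$ need not be a derivate container.

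**Remark 17** If one uses Watanabe's preprint as in Remark 7, the negative part of Corollary 15 holds whenever $m\ge4$ and $p+m\ge6$, and Corollary 16(b) holds for $n\ge6$. The cases left undecided in Corollary 15 are then $m=3$, and $m\ge4$ with $p+m\le5$.

Suppose that every mean value theorem with $m=3$ extended, for all $p$. The proofs of Lemma 5, Theorem 6 and Corollary 15 would then show that $\mathcal D^{j+3}_j$ has no nontrivial element for any $j$. This says that all homotopy groups of the group of compactly supported diffeomorphisms of $\mathbb R^3$ vanish, which is the Smale conjecture proved by Hatcher [11].
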